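# Superlinear Convergence without Lipschitzian Error Bounds for Subanalytic Constrained Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for nonsmooth constrained equations with nonisolated solutions usually owe their fast convergence to a local Lipschitzian error bound, which is lost at critical solutions. We show that, asymptotically, neither such a bound nor differentiability is needed if the residual is continuous and subanalytic and the constraint set is compact, convex, and subanalytic. From values of the residual and projections onto the constraint set, we build a one-parameter family of square systems. It has a path of nonsingular solutions that leads to a solution of the given problem. As a consequence, a single deterministic derivative-free method converges R-quadratically for every solvable problem in this class, after a finite initial search and with a fixed number of evaluations per iteration. Accuracy $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$ evaluations. The same holds for global minimization. The constants depend on the problem, and the cost of an iteration grows at least exponentially with the dimension. We also prove that the order $\log\log(1/\varepsilon)$ is optimal for deterministic methods using function values, and that its factor cannot be made independent of the problem.

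**Keywords** Constrained equation · error bound · critical solution · subanalytic function · superlinear convergence · derivative-free method

**Mathematics Subject Classification (2020)** 49J52 · 65H10 · 90C33 · 90C56 · 32B20

## 1 Introduction

This article asks how fast a nonsmooth constrained equation can be solved when no Lipschitzian error bound is available. Given a set $\Omega\subset\mathbb R^n$ and a function $f:\Omega\to[0,\infty)$, consider the problem

$$f(u)=0\quad\text{s.t.}\quad u\in\Omega, \tag{1}$$

and suppose that its solution set $U$ is nonempty. Typically, $f=\|F(\cdot)\|$ for a mapping $F$. One says that $f$ provides a local $\Omega$-error bound at $u^*\in U$ if, for some $\kappa>0$,

$$\operatorname{dist}[u,U]\le\kappa f(u)\quad\text{for all }u\in\Omega\text{ near }u^*. \tag{2}$$

Condition (2) replaces nonsingularity in the local analysis of Levenberg–Marquardt and LP-Newton methods [8, 16, 23]. For smooth unconstrained equations, it is equivalent to noncriticality of $u^*$ [14]. Fischer, Izmailov, and Jelitte [10] studied this relation for constrained and nonsmooth problems. Their results also show how much (2) demands. If $\Omega$ is closed and convex and $f$ is strictly semidifferentiable at $u^*$ with respect to $U$, then (2) forces $U$ to be Clarke regular at $u^*$, with a tangent cone determined by first-order data. Solutions violating (2) cannot be ignored, since critical solutions can attract Newton-type iterates, which then converge only linearly [15].

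Several ways to obtain fast convergence in degenerate situations are known. For polynomial or analytic systems, there are deflation [13, 20] and endgames for homotopy paths [17, 21]. Hölderian error bounds with suitable exponents can be used for smooth equations [1] and for structured generalized equations [19].

For nonsmooth problems given by an oracle, the closest result is due to Charisopoulos and Davis [5]. They reach accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ subgradient evaluations, assuming Lipschitz continuity, a Lipschitzian error bound, and a uniform version of semismoothness along the solution set. Gebken and Ulbrich [11] obtain superlinear convergence from higher-order cutting-plane models under structural and growth assumptions. Locally Lipschitz subanalytic mappings are semismooth [3], but the resulting Newton theory still needs nonsingularity.

We show that continuity and subanalyticity alone suffice. More generally, we treat the problem

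$$f(u)\to\min\quad\text{s.t.}\quad u\in\Omega \tag{3}$$

with unknown optimal value $f_*$. Here $\Omega$ is compact, convex, and subanalytic, and $f$ is continuous and subanalytic. We construct one method that uses only values of $f$ and projections onto $\Omega$. After finitely many restarts, it generates points $u^k\in\Omega$ with

$$\|u^k-\bar u\|\le 2\cdot2^{-2^k},\qquad f(u^k)-f_*\le3\cdot2^{-2^k}, \tag{4}$$

where $\bar u$ is a global minimizer, and the number of evaluations per iteration does not depend on $k$. The function may be nonconvex and non-Lipschitzian, and the solutions may be nonisolated and critical. We are not aware of an earlier superlinear convergence result for this class.

The result is asymptotic, and the method is not meant for practical use. It starts with an exhaustive search, and each iteration works with systems in $2^n-1$ unknowns.

The main new ingredient is the auxiliary system in Section 3.1. It prescribes the differences of function values at $2^n$ points arranged along a binary tree. We prove that, for suitable parameters, it has a nonsingular solution whose points are all nearly optimal and avoid the set of nonsmoothness.

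The other ingredients are borrowed. In one variable, the system reduces to the difference equation underlying the Kiefer–Wolfowitz method [18]. Hierarchies of small parameters are a standard tool of real algebraic geometry [2]. Extrapolation along a path goes back to [9], and its use with fractional power series to [21]. Trying candidates in turn until one is never refuted is identification by enumeration [12].

Section 2 collects facts about subanalytic sets. The auxiliary system is studied in Section 3.1, and the path of its solutions in Section 3.2. Section 3.3 shows how to follow this path, and Section 3.4 contains the convergence theorem. An example and lower bounds are given in Section 4. Section 5 applies the theorem to complementarity systems.

We close with notation and standing assumptions. Throughout, $n\ge1$, the set $\Omega\subset\mathbb R^n$ is nonempty, compact, convex, and subanalytic, and $f:\Omega\to\mathbb R$ is continuous with subanalytic graph. From now on, $U$ denotes the set of global minimizers in (3), so that (1) is the case $f_*=0$. We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, $\mathbb B$ for the closed unit ball, and $P_\Omega$ for the projector onto $\Omega$. Moreover, $\mathbb N:=\{1,2,\dots\}$, and a null set is a set of Lebesgue measure zero.

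## 2 Preliminaries

We call a set *definable* if it is globally subanalytic, and a mapping definable if its graph is. Only the following known properties are used. See [7] for a)–e) and [6] for f).

**Proposition 1**

- a) *Semialgebraic sets and bounded subanalytic sets are definable. So is every set described by a first-order formula involving definable sets. A definable family of nonempty sets has a definable selection.*
- b) *A definable subset of $\mathbb R$ is a finite union of points and intervals. After removing finitely many points, a definable function on $\mathbb R$ is constant or strictly monotone on each remaining interval.*
- c) *A definable function on $\mathbb R^l$ is of class $C^2$ on an open dense definable set.*
- d) *A definable set is measurable, and it is null if and only if its interior is empty. A definable mapping from $\mathbb R^l$ to $\mathbb R^l$ sends definable null sets to null sets.*
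- e) *If $r:\mathbb R^l\times(0,1)\to(0,\infty)$ is definable, $l\ge0$, then there is $L\in\mathbb N$ such that, for each $a\in\mathbb R^l$, one has $r(a,t)>t^L$ for all sufficiently small $t>0$. The threshold for $t$ may depend on $a$.*
- f) *If $x:(0,\varepsilon)\to\mathbb R^l$ is bounded and definable, then, for some $q\in\mathbb N$, the mapping $t\mapsto x(t^q)$ agrees for small $t>0$ with a mapping that is analytic near $0$.*

Our construction involves several parameters, each of which must be small compared with its predecessors.

**Definition 1** (Successively small parameters) A statement about $\theta\in\mathbb R^l$ holds *for successively small $\theta$* if

$$\exists\varepsilon_1>0\ \ \forall\theta_1\in(0,\varepsilon_1)\ \ \cdots\ \ \exists\varepsilon_l>0\ \ \forall\theta_l\in(0,\varepsilon_l):\quad\text{the statement holds for }\theta.$$

If two statements hold for successively small $\theta$, then so does their conjunction.

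**Lemma 1** *Let $E\subset\mathbb R^l$ be definable.*

- a) *If $\mathbb R^l\setminus E$ is null, then $\theta\in E$ for successively small $\theta$.*
- b) *If $\theta\in E$ for successively small $\theta$, then there are $K_0\in\mathbb N$ and $\varepsilon\in(0,1)$ such that $E$ contains every $\theta$ with*
$$0<\theta_1<\varepsilon,\qquad 0<\theta_{i+1}\le\theta_i^{K_0}\quad(i=1,\dots,l-1).$$

*Proof* We use induction on $l$. For $l=1$, assertion a) follows from Proposition 1 b), and b) is the definition. Let $l\ge2$.

For a), consider those $\theta_1$ for which the corresponding section of $\mathbb R^l\setminus E$ has nonempty interior. They form a definable set, which is null by Fubini's theorem and hence finite. For all other $\theta_1$, the section is null, and the induction hypothesis applies.

For b), let $E'$ consist of all $\theta'\in\mathbb R^{l-1}$ such that $\{\theta'\}\times(0,r)\subset E$ for some $r\in(0,1]$. Let $r(\theta')$ be the largest such $r$ if $\theta'\in E'$, and put $r(\theta'):=1$ otherwise. By assumption, $\theta'\in E'$ for successively small $\theta'$. Proposition 1 e), applied to the last component of $\theta'$, gives $L$ such that the definable set

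$$E'':=\{\theta'\in E'\mid r(\theta')>\theta_{l-1}^L\}$$

has this property as well. Apply the induction hypothesis to $E''$, and increase $K_0$ so that $K_0\ge L$. Every $\theta$ as in b) then satisfies $\theta'\in E''$ and $0<\theta_l\le\theta_{l-1}^L<r(\theta')$. Hence, $\theta\in E$. $\square$

To remove the constraint, define $\varphi:\mathbb R^n\to\mathbb R$ by

$$\varphi(v):=f(P_\Omega(v))+\operatorname{dist}[v,\Omega]. \tag{5}$$

The graph of $f$ is compact and therefore definable. Thus, $\varphi$ is definable and continuous. It is also coercive, that is, $\varphi(v)\to\infty$ as $\|v\|\to\infty$. Its minimal value is $f_*$, and its set of minimizers is $U$. One value of $\varphi$ requires one projection and one value of $f$ at a feasible point.

## 3 Main Results

### 3.1 An Auxiliary Square System

In this subsection, $\varphi$ may be any continuous, coercive, and definable function on $\mathbb R^n$.

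Put $d:=2^n-1$. For $x,h\in\mathbb R^d$, we define vectors $v^j=v^j(x,h)$ recursively. The vector $v^1$ is empty, and

$$v^{2j}:=(v^j,\ x_j),\qquad v^{2j+1}:=(v^j,\ x_j+h_j)\qquad(j=1,\dots,d).$$

Thus, $v^j\in\mathbb R^k$ if $2^k\le j<2^{k+1}$. The $2^n$ vectors lying in $\mathbb R^n$ are called the *vertices* of $x$. Up to shifts by components of $h$, the coordinates of a vertex are $n$ distinct components of $x$. Every component of $x$ is a coordinate of some vertex.

For $1\le j<2^{n+1}$, let $[j]$ be the unique number of the form $2^ij$, with an integer $i\ge0$, that satisfies $2^n\le[j]<2^{n+1}$. Given $h,c\in\mathbb R^d$, consider the following system in $x$:

$$\Psi_j(x,h):=\varphi\big(v^{[2j+1]}\big)-\varphi\big(v^{[2j]}\big)=c_j\qquad(j=1,\dots,d). \tag{6}$$

For $n=1$, this is the equation $\varphi(x_1+h_1)-\varphi(x_1)=c_1$. For $n=2$, it reads

$$\begin{aligned}
\varphi(x_1+h_1,\,x_3)-\varphi(x_1,\,x_2)&=c_1,\\
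\varphi(x_1,\,x_2+h_2)-\varphi(x_1,\,x_2)&=c_2,\\
\varphi(x_1+h_1,\,x_3+h_3)-\varphi(x_1+h_1,\,x_3)&=c_3.
\end{aligned}$$

Together with an accuracy $\delta$, the parameters are ordered as

$$\theta:=(\delta,h_1,c_1,h_2,c_2,\dots,h_d,c_d)\in\mathbb R^{2d+1}.$$

We first show that all solutions of (6) are regular, and then that a nearly optimal one exists.

**Lemma 2** *Let $V\subset\mathbb R^n$ be an open dense definable set on which $\varphi$ is of class $C^2$. Then, for successively small $\theta$, every solution $x$ of (6) has all its vertices in $V$, and the Jacobian $\Psi'_x(x,h)$ is nonsingular.*

*Proof* Fix $h$. Each vertex is a surjective affine function of $x$, and $\mathbb R^n\setminus V$ is null. Hence, the set $Z$ of all $x$ having a vertex outside $V$ is closed, definable, and null. By Proposition 1 d), the set $\Psi(Z,h)$ is null.

On $\mathbb R^d\setminus Z$, the mapping $\Psi(\cdot,h)$ is of class $C^2$, and its critical values form a null set by Sard's theorem. Thus, for each $h$, the assertion fails only for a null set of vectors $c$. The set of all $\theta$ for which it fails is definable, and it is null by Fubini's theorem. Lemma 1 a) completes the proof. $\square$

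**Lemma 3** *For successively small $\theta$, system (6) has a solution all of whose vertices $v$ satisfy $\varphi(v)<\min\varphi+\delta$.*

*Proof* We use induction on the dimension. In dimension zero, there are no equations, and the only vertex is the only point of the space. Let the assertion hold in dimension $n-1$.

*Step 1: Elimination of the last variable.* Write points of $\mathbb R^n$ as $(s,y)\in\mathbb R^{n-1}\times\mathbb R$, and put

$$g(s):=\min_y\varphi(s,y),\qquad \xi(s):=\max\{y\mid\varphi(s,y)=g(s)\}.$$

Both functions are definable. Moreover, $g$ is continuous and coercive, and $\min g=\min\varphi$.

Since $\xi(s)$ is the largest minimizer, Proposition 1 b) yields $r\in(0,1]$ such that

$$\varphi(s,\cdot)\text{ is nonincreasing on }[\xi(s)-r,\xi(s)]\text{ and strictly increasing on }[\xi(s),\xi(s)+r]. \tag{7}$$

Let $r(s)$ be the supremum of these numbers. By Proposition 1 c), there is an open dense definable set $V'\subset\mathbb R^{n-1}$ on which $g$, $\xi$, and $r(\cdot)$ are of class $C^2$.

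Put $d':=2^{n-1}-1$. Let $x',h',c'$ consist of the first $d'$ components of $x,h,c$, and let $\theta'$ consist of the first $2d'+1$ components of $\theta$. Denote by $\Psi^g(x',h')=c'$ the system (6) for $g$. Its vertices are the points $v^j$ with $d'<j\le d$, which depend only on $x'$ and $h'$.

The two systems are related as follows. For $j\le d'$, there are indices $l,m\in\{d'+1,\dots,d\}$ such that

$$\Psi_j^g(x',h')=g(v^l)-g(v^m),\qquad \Psi_j(x,h)=\varphi(v^l,x_l)-\varphi(v^m,x_m). \tag{8}$$

The remaining equations in (6) are

$$\varphi(v^j,x_j+h_j)-\varphi(v^j,x_j)=c_j\qquad(d'<j\le d). \tag{9}$$

*Step 2: A stable solution of the reduced system.* We apply the induction hypothesis and Lemma 2 to $g$. For successively small $\theta'$, the reduced system has a solution $\hat x'$ with a nonsingular Jacobian $A$, and with all vertices in the open set

$$V'':=\{s\in V'\mid g(s)<\min\varphi+\delta\}.$$

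Fix such $\theta'$. Choose $R>0$ so small that every $x'$ in the ball $B:=\hat x'+R\mathbb B$ has all its vertices in $V''$ and satisfies

$$\big\|x'-\hat x'-A^{-1}\big(\Psi^g(x',h')-c'\big)\big\|\le R/2. \tag{10}$$

Let $S\subset V''$ be the compact set of all vertices of points in $B$. If $n=1$, there are no unknowns $x'$, the set $S$ is a single point, and the fixed point argument below is not needed.

*Step 3: Solution of (9).* For $d'<j\le d$, let

$$0<h_j<\min_{s\in S}r(s),\qquad 0<c_j<\min_{s\in S}\big(\varphi(s,\xi(s)+h_j)-g(s)\big). \tag{11}$$

Both minima are positive by continuity and compactness. For $s\in S$, property (7) shows that

$$y\mapsto\varphi(s,y+h_j)-\varphi(s,y)$$

is strictly increasing on $[\xi(s)-h_j,\xi(s)]$. This function is nonpositive at the left endpoint and larger than $c_j$ at the right endpoint. Hence, it takes the value $c_j$ at exactly one point $Y_j(s)$ of the interval. Since $\xi$ is continuous on $S$, the graph of $Y_j$ is compact. Therefore, $Y_j$ is continuous on $S$.

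We extend each $x'\in B$ to a vector $x\in\mathbb R^d$ by setting $x_j:=Y_j(v^j)$ for $d'<j\le d$. This extension depends continuously on $x'$ and satisfies (9).

*Step 4: Solution of the other equations.* Let $\widetilde\Psi(x')$ consist of the first $d'$ components of $\Psi(x,h)$ at the extended vector. Define

$$\eta:=\max\Big\{\varphi(s,y)-g(s)\ \Big|\ s\in S,\ \ |y-\xi(s)|\le\max_{j>d'}h_j\Big\}.$$

By (8), each component of $\widetilde\Psi(x')-\Psi^g(x',h')$ has absolute value at most $\eta$. By uniform continuity of $\varphi$ on compact sets, $\eta\to0$ as $\max_{j>d'}h_j\to0$. Thus, if these $h_j$ lie below a threshold depending only on $\theta'$, then

$$\|A^{-1}\|\sqrt d\,\eta\le R/2,\qquad \max_{s\in S}g(s)+\eta<\min\varphi+\delta. \tag{12}$$

By (10) and the first inequality in (12), the continuous mapping

$$x'\mapsto x'-A^{-1}\big(\widetilde\Psi(x')-c'\big)$$

sends $B$ into itself. Brouwer's theorem provides a fixed point, and its extension solves (6). The second inequality in (12) gives the required bound at all vertices.

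Finally, for $j>d'$, the restrictions on $h_j$ depend only on $\theta'$, and those on $c_j$ depend only on $\theta'$ and $h_j$. Hence, the assertion holds for successively small $\theta$. $\square$

### 3.2 A Path of Noncritical Solutions

From now on, $\varphi$ is given by (5). For $K,q\in\mathbb N$ and $t>0$, put

$$h_j(t):=t^{qK^{2j-1}},\qquad c_j(t):=t^{qK^{2j}},\qquad \Phi(x,t):=\Psi(x,h(t))-c(t). \tag{13}$$

The first vertex of $x$ does not depend on $h$. We denote it by

$$\Lambda x:=(x_1,x_2,x_4,\dots,x_{2^{n-1}}).$$

**Theorem 1** *Let $\Omega$ be nonempty, compact, convex, and subanalytic, and let $f:\Omega\to\mathbb R$ be continuous and subanalytic. Then, for every sufficiently large $K\in\mathbb N$, there are $q,L\in\mathbb N$, $\bar t\in(0,1)$, and an analytic curve $x:(-\bar t,\bar t)\to\mathbb R^d$ such that the following statements hold for all $t\in(0,\bar t)$:*

- a) *$\Phi(x(t),t)=0$, and $\varphi(\Lambda z)<f_*+t$ for all $z\in x(t)+t^L\mathbb B$.*
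- b) *The mapping $\Phi(\cdot,t)$ is of class $C^2$ on a neighborhood of $x(t)+t^L\mathbb B$, and $\|\Phi''_{xx}(\cdot,t)\|\le t^{-L}$ on this ball.*
- c) *The Jacobian $\Phi'_x(x(t),t)$ is nonsingular, and $\|\Phi'_x(x(t),t)^{-1}\|\le t^{-L}$.*

*In particular, $\Lambda x(0)\in U$.*

*Proof* Choose $V$ for $\varphi$ according to Proposition 1 c). Call a solution of (6) *admissible* if its Jacobian is nonsingular and all its vertices $v$ satisfy $v\in V$ and $\varphi(v)<f_*+\delta$. The set $E$ of all $\theta$ for which an admissible solution exists is definable. By Lemmas 2 and 3, we have $\theta\in E$ for successively small $\theta$.

Take $K_0$ from Lemma 1 b), and let $K\ge K_0$. Then

$$\big(t,t^K,t^{K^2},\dots,t^{K^{2d}}\big)\in E\quad\text{for all small }t>0.$$

By Proposition 1 a), corresponding admissible solutions can be selected definably in $t$. They are bounded, since their vertices lie in a fixed sublevel set of $\varphi$. By Proposition 1 f), replacing $t$ with a suitable power $t^q$ gives a curve $x(\cdot)$ that extends analytically to a neighborhood of $0$. With this $q$ in (13), we have $\Phi(x(t),t)=0$ for all small $t>0$.

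Let $O_t$ be the set of all $z\in\mathbb R^d$ whose vertices, formed with $h(t)$, belong to $\{v\in V\mid\varphi(v)<f_*+t\}$. This set is open and bounded, and $\Phi(\cdot,t)$ is of class $C^2$ on it. Since $t^q\le t$, it contains $x(t)$. Put

$$R(t):=\tfrac12\operatorname{dist}[x(t),\mathbb R^d\setminus O_t]>0$$

and

$$\mu(t):=\max\Big\{\frac1{R(t)},\ \ \|\Phi'_x(x(t),t)^{-1}\|,\ \ \max_{z\in x(t)+R(t)\mathbb B}\|\Phi''_{xx}(z,t)\|\Big\}.$$

The function $\mu$ is finite, positive, and definable for small $t>0$. Proposition 1 e), applied to $1/\mu$, gives $L$ such that $\mu(t)\le t^{-L}$ for all small $t>0$. This proves a)–c). The last assertion follows from a) by letting $t\downarrow0$. $\square$

**Remark 1** Statements a)–c) and Taylor's formula imply

$$\|z-x(t)\|\le2t^{-L}\|\Phi(z,t)\|\quad\text{for all }z\in x(t)+t^{2L}\mathbb B.$$

Thus, $x(t)$ is a noncritical solution of a locally smooth system, whether or not (2) holds. The constant and the radius of this error bound deteriorate at most polynomially as $t\downarrow0$.

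### 3.3 Following the Path

Extrapolation of sufficiently high degree compensates for this polynomial deterioration. The next procedure passes from the parameter $t$ to $t^2$.

We allow inexact values. An *evaluation with tolerance $\eta$* returns a number that differs from the requested value of $\varphi$ by at most $\eta$. The rule that produces these numbers is arbitrary but fixed, and we regard it as part of the problem.

**Algorithm 1** The input consists of $K,q,p\in\mathbb N$, $t\in(0,1)$, and $z^1,\dots,z^p\in\mathbb R^d$. Put $\tau:=t^2$, and let $\pi$ be the vector polynomial of degree less than $p$ with $\pi(it)=z^i$ for $i=1,\dots,p$. Using evaluations with tolerance $\tau^{2p}$, perform the following steps for $i=1,\dots,p$:

1. Set $y^0:=\pi(i\tau)$.
2. Compute the forward difference approximation $M$ of $\Phi'_x(y^0,i\tau)$ with increment $\tau^p$. If $M$ is singular, stop with failure.
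3. Set $y^1:=y^0-M^{-1}\Phi(y^0,i\tau)$ and $z^i_+:=y^1-M^{-1}\Phi(y^1,i\tau)$.

Each vertex depends on only $n$ unknowns. Hence, $M$ and $\Phi(y^0,i\tau)$ together need $(n+1)2^n$ evaluations, and Algorithm 1 needs at most $(n+2)2^np$ evaluations in total.

**Lemma 4** *Let $K,q,L$, and $x(\cdot)$ be as in Theorem 1, and let $p>8L$. Then there is $\hat t>0$ with the following property. If $0<t\le\hat t$ and*

$$\|z^i-x(it)\|\le t^p\qquad(i=1,\dots,p), \tag{14}$$

*then Algorithm 1 does not fail, and $\|z_+^i-x(i\tau)\|\le\tau^p$ for $i=1,\dots,p$.*

*Proof* All $O$-terms refer to $t\downarrow0$. Their constants do not depend on the vectors $z^i$ satisfying (14) or on the evaluation errors.

Let $T$ be the Taylor polynomial of $x(\cdot)$ at $0$ of degree $p-1$. Then $x-T=O(t^p)$ on $[0,pt]$. By (14), the polynomial $\pi-T$ is $O(t^p)$ at the nodes $t,2t,\dots,pt$. The Lagrange basis polynomials for these nodes are bounded on $[0,pt]$ by a constant depending only on $p$. Hence, $\pi-T=O(t^p)$ on this interval.

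Fix $i$, and write $\bar x:=x(i\tau)$ and $J:=\Phi'_x(\bar x,i\tau)$. We have shown that

$$\|y^0-\bar x\|=O(t^p)=O(\tau^{p/2}).$$

Since $i\tau\ge\tau$, Theorem 1 gives $\|J^{-1}\|\le\tau^{-L}$, and $\|\Phi''_{xx}(\cdot,i\tau)\|\le\tau^{-L}$ on $\bar x+\tau^L\mathbb B$. For small $t$, this ball contains all points used to form $M$. The evaluation errors contribute $O(\tau^{2p}/\tau^p)$ to $M$. Therefore,

$$\|M-J\|=O(\tau^{p/2-L}).$$

Because $p/2>2L$, the matrix $M$ is nonsingular for small $t$, and $\|M^{-1}\|\le2\tau^{-L}$.

Let $y$ be any point with $e:=\|y-\bar x\|=O(\tau^{p/2})$. The computed value $\widetilde\Phi$ of $\Phi(y,i\tau)$ satisfies

$$\|\widetilde\Phi-J(y-\bar x)\|=O(\tau^{-L}e^2+\tau^{2p}).$$

It follows that

$$\begin{aligned}
\|y-M^{-1}\widetilde\Phi-\bar x\|
&\le\|M^{-1}\|\big(\|M-J\|\,e+\|\widetilde\Phi-J(y-\bar x)\|\big)\\
&=O\big(\tau^{p/2-2L}e+\tau^{2p-L}\big).
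\end{aligned}$$

Applying this first to $y^0$ and then to $y^1$, we obtain

$$\|y^1-\bar x\|=O(\tau^{p-2L}),\qquad \|z^i_+-\bar x\|=O(\tau^{3p/2-4L}).$$

Since $3p/2-4L>p$, the assertion follows. $\square$

### 3.4 One Method for All Problems

Lemma 4 requires suitable integers and suitable starting vectors. These are not known in advance, but they can be taken from a countable set that depends only on $n$.

**Definition 2** (Seed) A *seed* is a tuple $(K,q,p,t_0,z^{1,0},\dots,z^{p,0})$ with $K,q,p\in\mathbb N$, $t_0\in\{4^{-m}\mid m\in\mathbb N\}$, and $z^{i,0}\in\mathbb Q^d$.

Fix a list of all seeds and a sequence $(\zeta^k)_{k\ge0}$ that is dense in $\mathbb R^n$.

**Algorithm 2** Start with the first seed. For the current seed and $k=0,1,2,\dots$, perform the following steps:

1. Set $u^k:=P_\Omega(\Lambda z^{1,k})$. Evaluate $\varphi(\Lambda z^{1,k})$ and $\varphi(\zeta^k)$ with tolerance $t_k$, and call the results $a_k$ and $b_k$.
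2. Check the conditions
$$\|z^{1,k}-z^{1,k-1}\|+|a_k-a_{k-1}|\le\sqrt{t_{k-1}}\qquad(\text{if }k\ge1) \tag{15}$$
and
$$a_k\le\min_{0\le j\le k}\big(b_j+\sqrt{t_j}\big). \tag{16}$$
3. Apply Algorithm 1 to $K,q,p,t_k,z^{1,k},\dots,z^{p,k}$, and call its output $z^{1,k+1},\dots,z^{p,k+1}$. Set $t_{k+1}:=t_k^2$.

As soon as (15) or (16) is violated or Algorithm 1 fails, discard the seed and restart with the next seed and $k=0$.

**Theorem 2** *Let $\Omega$ be nonempty, compact, convex, and subanalytic, and let $f:\Omega\to\mathbb R$ be continuous and subanalytic. Then the following statements hold:*

- a) *Algorithm 2 restarts only finitely often.*
- b) *After the last restart, the iterates satisfy (4) for some $\bar u\in U$ and all $k\ge0$. Each iteration uses at most $(n+2)2^np+2$ evaluations, where $p$ belongs to the last seed.*
- c) *There are constants $C_1,C_2,C_3>0$, depending on the problem, with the following property. For every $\varepsilon\in(0,1/4]$, after at most*
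$$C_1+C_2\log_2\log_2(1/\varepsilon) \tag{17}$$
*evaluations, each with tolerance at least $\varepsilon^{C_3}$, the current iterate and all later ones satisfy $\|u^k-\bar u\|\le\varepsilon$ and $f(u^k)-f_*\le\varepsilon$.*

*Proof* To prove a), it suffices to exhibit a seed that is never discarded. Take $K,q,L$, and $x(\cdot)$ from Theorem 1, and let $p>8L$. Choose a small $t_0=4^{-m}\le\hat t$ and rational vectors $z^{i,0}$ satisfying (14) for $t=t_0$. By Lemma 4, Algorithm 1 never fails for this seed, and

$$\|z^{i,k}-x(it_k)\|\le t_k^p\quad\text{for all }i\text{ and }k.$$

Hence, $\|z^{1,k}-x(0)\|\le Ct_k$, where $C$ does not depend on $k$ or on the small number $t_0$. Since $p\ge L$, Theorem 1 a) gives $|a_k-f_*|\le2t_k$. The left-hand side of (15) is therefore at most $(2C+4)t_{k-1}$. Moreover, $b_j\ge f_*-t_j$, so that $a_k-b_j\le3t_j$ for $j\le k$. If $t_0$ is small enough, (15) and (16) hold for all $k$.

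For b), consider the last seed used by the algorithm. It need not be the seed just constructed, but it passes all tests. From $t_0\le1/4$, we obtain

$$\sqrt{t_k}\le2^{-2^k},\qquad \sum_{j\ge k}\sqrt{t_j}\le2\sqrt{t_k}.$$

By (15), the sequence $(\Lambda z^{1,k})$ converges to some point $\bar u$. Continuity of $\varphi$ gives $a_k\to\varphi(\bar u)$. Summing (15), we get

$$\|\Lambda z^{1,k}-\bar u\|\le2\sqrt{t_k},\qquad |a_k-\varphi(\bar u)|\le2\sqrt{t_k}. \tag{18}$$

Letting $k\to\infty$ in (16) yields

$$\varphi(\bar u)\le\varphi(\zeta^j)+t_j+\sqrt{t_j}\quad\text{for all }j.$$

A subsequence of $(\zeta^j)$ converges to a minimizer of $\varphi$. Hence, $\varphi(\bar u)=f_*$, which means that $\bar u\in U$.

Since $P_\Omega$ is nonexpansive and $\bar u\in\Omega$, the first estimate in (4) follows from (18). The second one follows from

$$f(u^k)\le\varphi(\Lambda z^{1,k})\le a_k+t_k\le f_*+3\sqrt{t_k}.$$

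The number of evaluations per iteration is that of Algorithm 1 plus two.

For c), let $k$ be the smallest integer with $2^k\ge2\log_2(1/\varepsilon)$. Then $3\cdot2^{-2^k}\le3\varepsilon^2\le\varepsilon$, and $2^k<4\log_2(1/\varepsilon)$. The discarded seeds use a finite number of evaluations that does not depend on $\varepsilon$. Together with b), this gives (17).

Until $u^k$ has been computed, all tolerances for the last seed are at least

$$t_k^{2p}=t_0^{2p\cdot2^k}\ge\varepsilon^{8p\log_2(1/t_0)}.$$

Increasing the exponent takes care of the finitely many tolerances used for the discarded seeds. $\square$

## 4 Discussion and Lower Bounds

We first illustrate why system (6) gives each branch of the tree its own unknowns.

**Example 1** Let $\Omega:=[-1,1]^2$ and $f(u):=|u_2-u_1|+u_1^2$. Then $U=\{0\}$, and (2) fails along the diagonal, where $f$ is also nonsmooth.

The ordinary difference equations

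$$f(u_1+h_1,u_2)=f(u),\qquad f(u_1,u_2+h_2)=f(u)$$

have no solution near $0$ for small $h_1,h_2>0$. Indeed, the second equation gives $u_2=u_1-h_2/2$, and the first one then gives $u_1=-(1+h_1)/2$.

In contrast, put $\gamma_j:=(h_j-c_j)/2$. For successively small parameters, system (6) has the solution

$$x_1=-\frac{h_1}2+\frac{c_1+\gamma_2-\gamma_3}{2h_1},\qquad x_2=x_1-\gamma_2,\qquad x_3=x_1+h_1-\gamma_3.$$

Its four vertices are close to $0$, with two on each side of the diagonal. The determinant of the Jacobian is $8h_1$.

According to Theorem 2, for each problem there is $\rho>1$ such that the error after $N$ evaluations is at most $\exp(-\rho^N)$ for all large $N$. The next result shows that no $\rho>1$ works for all problems, even in one variable and at nonsingular solutions. Its proof uses perturbations that vanish at all earlier evaluation points, as do the classical bounds on the order of root-finding methods [4].

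**Theorem 3** *Let $\rho>1$. Consider any deterministic method that chooses points $u^1,u^2,\dots\in[-1,1]$, where $u^{k+1}$ is a function of the exact values $F(u^1),\dots,F(u^k)$. Then there are $C>0$ and a continuously differentiable subanalytic function $F:[-1,1]\to\mathbb R$, with $2/3\le F'\le2$ and with a zero in $(-1,1)$, such that*

$$|F(u^k)|\ge\exp(-C\rho^k)\quad\text{for all }k\in\mathbb N.$$

*Proof* Fix an odd integer $q>(\rho-1)^{-2}$. For a real power series $R(w)=\sum_ir_iw^i$, put $\|R\|_*:=\sum_i|r_i|4^i$. This norm is submultiplicative. Let $\mathcal R$ be the Banach space of all series with finite norm and $r_i=0$ for $0<i<q$.

For $R\in\mathcal R$ with $\|R\|_*\le1/2$, define

$$X_R(y):=y+R(y^{1/q})\qquad(|y|\le2),$$

where the real root is taken. This function is continuously differentiable, and

$$|X_R(y)-y|\le\tfrac12,\qquad |X_R'(y)-1|\le\sum_{i\ge q}i\,2^i|r_i|\le\tfrac12.$$

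Hence, its inverse $F_R$ is defined on $[-1,1]$, satisfies $2/3\le F_R'\le2$, and vanishes at $R(0)\in[-1/2,1/2]$. The graph of $F_R$ is the image of a compact interval under the analytic mapping $w\mapsto(w^q+R(w),w^q)$. Thus, $F_R$ is subanalytic.

Starting from $R_0:=0$, we construct series $R_k\in\mathcal R$ and numbers $w_k$ with $0<|w_k|\le2$ such that $\|R_{k+1}-R_k\|_*\le2^{-k-2}$ and

$$u^j=w_j^q+R_k(w_j)\qquad(j=1,\dots,k). \tag{19}$$

Here the $u^j$ are the points chosen by the method when it receives the values $w_1^q,w_2^q,\dots$.

Suppose that $R_k$ and $w_1,\dots,w_k$ are given. They determine $u^{k+1}$. Put

$$\Pi(w):=\prod_{j=1}^k\Big(1-\frac w{w_j}\Big),$$

let $T$ be the Taylor polynomial of $1/\Pi$ at $0$ of degree $q-1$, and set $Q:=\Pi T$. Then $Q(w)=1+O(w^q)$, so that $Q\in\mathcal R$. Moreover, $Q$ vanishes at $w_1,\dots,w_k$. Define

$$R_{k+1}:=R_k\pm2^{-k-2}\,Q/\|Q\|_*,$$

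with the sign chosen so that $|u^{k+1}-R_{k+1}(0)|\ge2^{-k-2}/\|Q\|_*$. Finally, define $w_{k+1}$ by $w_{k+1}^q=F_{R_{k+1}}(u^{k+1})$. Then (19) holds for $k+1$, and

$$|w_{k+1}|^q\ge2^{-k-3}/\|Q\|_*. \tag{20}$$

The series $R_k$ converge to some $R\in\mathcal R$ with $\|R\|_*\le1/2$. By (19), the function $F:=F_R$ satisfies $F(u^j)=w_j^q$ for all $j$. Hence, the method applied to $F$ generates exactly the points $u^j$.

It remains to estimate $e_j:=\ln(6/|w_j|)>0$. Put $m_k:=\max_{j\le k}e_j$ and $m_0:=0$. Since $1+4/|w_j|\le\exp(e_j)$, we have

$$\|\Pi\|_*\le\exp\Big(\sum_{j\le k}e_j\Big).$$

The coefficient of $w^i$ in $1/\Pi$ has absolute value at most $\big(\sum_{j\le k}1/|w_j|\big)^i$. Therefore,

$$\|T\|_*\le\Big(1+\sum_{j\le k}\frac4{|w_j|}\Big)^{q-1}\le\big((k+1)\exp(m_k)\big)^{q-1}.$$

Together with (20), this gives a constant $C_0$, depending only on $q$, such that

$$q\,e_{k+1}\le\sum_{j\le k}e_j+(q-1)m_k+C_0(k+1)\quad\text{for all }k\ge0. \tag{21}$$

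By the choice of $q$, the number $\gamma:=q(\rho-1)-1/(\rho-1)$ is positive. Choose $C'$ such that $C'\gamma\rho^k\ge C_0(k+1)$ for all $k\ge0$. If $e_j\le C'\rho^j$ for all $j\le k$, then (21) yields

$$q\,e_{k+1}\le C'\rho^k\Big(\frac\rho{\rho-1}+q-1+\gamma\Big)=qC'\rho^{k+1}.$$

By induction, $e_k\le C'\rho^k$ for all $k$. Thus, $|F(u^k)|=|w_k|^q\ge\exp(-qC'\rho^k)$. $\square$

For this function, no evaluation point has residual at most $\varepsilon$ until at least

$$\frac{\ln\ln(1/\varepsilon)-\ln C}{\ln\rho}$$

evaluations have been made. Hence, the order of (17) is optimal. Since $\rho$ can be arbitrarily close to $1$, the factor $C_2$ cannot be bounded in terms of the dimension alone. The same conclusions hold for methods that report points at which they do not evaluate. Indeed, evaluating the reported point after each step at most doubles the count.

**Remark 2** Theorem 2 concerns each fixed problem as $\varepsilon\downarrow0$. It does not conflict with the worst-case bounds of global optimization [22], and some initial search is unavoidable.

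To recall the standard argument, divide $\Omega:=[-1,1]^n$ into $m^n$ equal cubes, and answer the first $m^n-1$ requests of a deterministic method with the value $1/m$. The interior of one cube contains no evaluation point. If $a$ is its center, the answers are consistent with

$$f(u):=\min\{1/m,\ \|u-a\|_\infty\}.$$

This function is piecewise linear and satisfies (2) at $a$. Nevertheless, the method needs at least $m^n$ evaluations to find a residual below $1/m$.

**Remark 3** Continuity cannot be weakened to lower semicontinuity in Theorem 2. On $\Omega:=[0,1]$, let $f_a(u):=u$ for $u\ge a$, and $f_a(u):=2$ otherwise. The unique minimizer of this semialgebraic function is $a$.

Given a deterministic method, start with $I_0:=[0,1]$. Let $I_k$ be one of the two closed outer quarters of $I_{k-1}$, chosen at distance at least $4^{-k}$ from the $k$-th evaluation point. All $a\in I_k$ give the same first $k$ values. For the common point $a$ of these intervals, the $k$-th evaluation point has distance at least $4^{-k}$ from the minimizer, for every $k$.

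For problem (1), the assumptions on $\Omega$ are easily relaxed. A closed unbounded set can be intersected with a closed ball containing a solution. If $\Omega$ is compact and subanalytic but not convex, suppose that $f$ is nonnegative, continuous, and subanalytic on a closed ball containing $\Omega$. Then Theorem 2 applies to $f+\operatorname{dist}[\cdot,\Omega]$ on that ball. In this case, the limit is feasible, but the iterates need not be.

## 5 Application to Complementarity Systems

Let $\mathcal K\subset\mathbb R^m$ be a closed convex semialgebraic cone with polar $\mathcal K^\circ$. For mappings $G:\Omega\to\mathbb R^l$ and $H_1,H_2:\Omega\to\mathbb R^m$, consider the system

$$G(u)=0,\quad H_1(u)\in\mathcal K,\quad -H_2(u)\in\mathcal K^\circ,\quad H_1(u)^\top H_2(u)=0,\quad u\in\Omega, \tag{22}$$

and its natural residual

$$f(u):=\|G(u)\|+\big\|H_1(u)-P_{\mathcal K}\big(H_1(u)-H_2(u)\big)\big\|. \tag{23}$$

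**Corollary 1** *Let $\Omega$ be compact, convex, and subanalytic, let $G,H_1,H_2$ be continuous and subanalytic, and suppose that (22) has a solution. Then Algorithm 2, applied to (23), restarts finitely often and afterwards converges R-quadratically to a solution of (22). It needs $O(\log\log(1/\varepsilon))$ evaluations of the residual to come within distance $\varepsilon$ of this solution, with a constant depending on the problem.*

*Proof* The projector $P_{\mathcal K}$ is continuous and semialgebraic. Hence, $f$ is continuous and definable, and in particular subanalytic. By Moreau's decomposition, its zeros in $\Omega$ are exactly the solutions of (22). Thus, $f_*=0$, and Theorem 2 applies. $\square$

Corollary 1 covers the Karush–Kuhn–Tucker systems of nonlinear programs, semidefinite programs, and generalized Nash equilibrium problems with analytic data, provided $\Omega$ contains a primal-dual solution. It requires neither strict complementarity, nor a second-order condition, nor noncriticality of a multiplier. The error bounds for individual smooth pieces considered in [10, Section 5] are not needed either.
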